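# A Least-Squares Proof that Gaussian Process Surrogates are Probabilistically Fully Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic derivative-free trust-region methods need surrogate models that match the value and the gradient of an unknown objective with prescribed probability. A theorem of Shukla, de Avila Ferreira, Faulwasser, Bonvin and Jones states that the mean of a Gaussian Process (GP) has this property after finitely many noisy evaluations. We give a short, self-contained proof. It consists of one comparison of least-squares costs, Markov's inequality and one first-order Taylor estimate, and it uses neither confidence bounds nor the posterior variance. The proof gives an explicit number of samples and removes the restriction on the trust-region radius. The squared exponential kernel serves as an illustration.

## I. INTRODUCTION

Many plants must be optimized from noisy measurements, without access to derivatives. Derivative-free trust-region methods do this by repeatedly minimizing a surrogate model over a ball [1]. Their analysis asks the model to be *fully linear*: on a ball of radius $\Delta$, its error must be of order $\Delta^2$ in value and of order $\Delta$ in gradient. For random models, this is required with sufficiently high probability given the past [2], [3].

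GPs [4] are attractive surrogates because a single model can absorb all measurements taken so far. Shukla et al. [5, Thm. 2] certify the GP mean as probabilistically fully linear in three stages. First, they invoke the confidence bound of Srinivas et al. [6], which rests on martingale concentration and the information gain of the kernel. Second, they appeal to the sampling algorithm of [6] to make the confidence width small throughout the trust region. Third, they bound the gradient error by a second-order expansion with cubic remainder, which restricts $\Delta$. Simpler confidence bounds are now known for sample locations that do not depend on the noise [7], [8], but they address only the first stage.

The contribution of this paper is a proof that needs no confidence bound. The GP mean minimizes a regularized least-squares cost, so its cost is at most that of the true objective. If finitely many points are each sampled often, this comparison forces the error at those points to be small. One Taylor estimate then bounds value and gradient together on the whole trust region.

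The ingredients are classical. The closest precedent is the work of Wendland and Rieger [9], who bound the residuals of a regularized kernel fit by comparison with the target and then pass to the whole domain by a sampling inequality. Estimate (9) below is an elementary inequality of that type. In statistics, the comparison is known as the basic inequality [10]. Averaging repeated evaluations to obtain fully linear models appears in [11], and replication is used with GPs in [12], [13]. Stepping along the gradient of the error is also part of the proof in [5]. Our contribution is to combine these ideas into a short proof of the certificate.

Section II fixes the setting, and Section III contains the proof. Section IV treats the squared exponential kernel, and Section V concludes.

## II. PRELIMINARIES

### A. Problem statement

The objective $f:\mathbb R^n\to\mathbb R$ is unknown, and $\nabla f$ is Lipschitz continuous with constant $L_g$. Evaluating the plant at $x$ returns

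$$z=f(x)+\nu,\qquad \nu\sim\mathcal N(0,\sigma^2),\tag{1}$$

where $\sigma>0$ and each noise term is independent of everything that precedes it. We write $B(x;\Delta)$ for the closed Euclidean ball with center $x$ and radius $\Delta$.

### B. Surrogate modeling with GPs

Let $c$ be a positive semidefinite kernel on $\mathbb R^n$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ has norm $\|\cdot\|_c$, and every $g\in\mathcal H$ satisfies $g(x)=\langle g,c(\cdot,x)\rangle$. In particular, $|g(x)|\le\|g\|_c\sqrt{c(x,x)}$.

Given data $(\xi_1,z_1),\dots,(\xi_l,z_l)$, in which locations may repeat, the surrogate model is the GP mean

$$m=\sum_{i=1}^l a_i\,c(\cdot,\xi_i),\qquad a=(\bar C+\sigma^2I)^{-1}\bar z,\tag{2}$$

where $\bar C_{ij}=c(\xi_i,\xi_j)$ and $\bar z=(z_1,\dots,z_l)^\top$.

We need only one standard fact about $m$ [4, Sec. 6.2]: it minimizes over $\mathcal H$ the cost

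$$J(g):=\sigma^2\|g\|_c^2+\sum_{i=1}^l\big(z_i-g(\xi_i)\big)^2.\tag{3}$$

Indeed, (2) gives $z_i-m(\xi_i)=\sigma^2a_i$ and $\langle m,g\rangle=\sum_i a_ig(\xi_i)$. Hence the cross terms in $J(m+g)$ cancel, and

$$J(m+g)=J(m)+\sigma^2\|g\|_c^2+\sum_i g(\xi_i)^2\ge J(m).$$

### C. Derivative-free probabilistic trust-region methods

At iteration $k$, the method holds a point $x_k$ and a radius $\Delta_k$, both determined by its history $\mathcal F_{k-1}$. It must then build a model of the following quality.

**Definition 1 (Fully linear model [3], [5]).** Let $\kappa=(\kappa_{ef},\kappa_{eg},\nu_1^m)$ be positive constants. A model $m$ whose gradient is $\nu_1^m$-Lipschitz is *$\kappa$ fully linear* on $B(x_k;\Delta)$ if, for all $x$ in this ball,

$$|f(x)-m(x)|\le\kappa_{ef}\Delta^2,\qquad \|\nabla f(x)-\nabla m(x)\|\le\kappa_{eg}\Delta.\tag{4}$$

Random models $m_k$ are *$\kappa$ fully linear with probability $\alpha$* if, for all sufficiently large $k$, the conditional probability given $\mathcal F_{k-1}$ that $m_k$ is $\kappa$ fully linear on $B(x_k;\Delta_k)$ is at least $\alpha$. □

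From now on we fix an arbitrary iteration $k$ and write $\Delta=\Delta_k$. All probabilities and expectations are conditional on $\mathcal F_{k-1}$. The GP may retain any finite list $\mathbb D^0$ of earlier data, however they were collected. Under the conditioning, $x_k$, $\Delta$ and $\mathbb D^0$ are fixed.

## III. CERTIFICATION PROOF

Let $m$ be the GP mean built from $\mathbb D^0$ and the new samples, and let $h:=f-m$ be the mismatch. We use Assumption 3 of [5] and the first half of its Assumption 4.

**Assumption 1 (Bounded RKHS norm).** The objective belongs to $\mathcal H$, and $\|f\|_c\le\zeta$ for a known $\zeta$. □

**Assumption 2 (Smooth mismatch).** The gradient $\nabla h$ is Lipschitz continuous with constant $\gamma>0$. □

Under Assumption 2, $\nabla m$ is Lipschitz with constant $\nu_1^m=L_g+\gamma$. Thus, as in [5], the task is to establish (4).

Under Assumption 1, the regularization term and the retained data contribute to $J(f)$ at most the known constant

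$$A:=\sigma^2\zeta^2+\sum_{(\xi,z)\in\mathbb D^0}\Big(|z|+\zeta\sqrt{c(\xi,\xi)}\Big)^2.\tag{5}$$

We first show that repeated sampling makes the mismatch small at the sampled points.

**Lemma 1 (Mismatch at replicated points).** Let Assumption 1 hold, and let the new samples consist of $r$ evaluations at each point of a fixed set $P$ of $M$ points. Then

$$\mathbb E\sum_{p\in P}h(p)^2\le\frac{2A+4M\sigma^2}{r}.\tag{6}$$

*Proof.* Let $\nu_{p1},\dots,\nu_{pr}$ be the noise terms at $p$, and let $e_p$ be their average. The residuals of $m$ at $p$ are $h(p)+\nu_{pj}$, and those of $f$ are $\nu_{pj}$. Since $m$ minimizes $J$,

$$\sum_{p,j}\big(h(p)+\nu_{pj}\big)^2\le J(m)\le J(f)\le A+\sum_{p,j}\nu_{pj}^2 .$$

Expanding the squares gives $\sum_p\big(h(p)^2+2e_ph(p)\big)\le A/r$. For real $t$ and $e$ we have $t^2\le 2(t^2+2et)+4e^2$, because the difference is $(t+2e)^2$. Therefore

$$\sum_{p}h(p)^2\le \frac{2A}{r}+4\sum_p e_p^2 ,$$

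and (6) follows from $\mathbb E\,e_p^2=\sigma^2/r$. ∎

**Theorem 1 (The GP mean is fully linear with probability $\alpha$).** Let Assumptions 1 and 2 hold. For all $\Delta,\kappa_{ef},\kappa_{eg}>0$ and $\alpha\in(0,1)$, there is a positive integer $N$ such that, after $N$ sampling steps, with probability at least $\alpha$ the GP mean satisfies (4) simultaneously for all $x\in B(x_k;\Delta)$.

*Proof.* Choose $\rho>0$ so small that

$$5\gamma\rho^2\le\kappa_{ef}\Delta^2,\qquad 5\gamma\rho\le\kappa_{eg}\Delta.\tag{7}$$

Let $P$ be a finite $\rho$-net of $B(x_k;\Delta+2\rho)$, that is, a finite subset such that every point of this ball is within distance $\rho$ of $P$. Put $M=|P|$, and sample each point of $P$

$$r:=\left\lceil\frac{8\,(A+2M\sigma^2)}{(1-\alpha)\,\gamma^2\rho^4}\right\rceil\tag{8}$$

times, so that $N=rM$. By Lemma 1 and Markov's inequality, the event

$$E:=\Big\{\,|h(p)|\le\tfrac12\gamma\rho^2\ \text{ for all }p\in P\,\Big\}$$

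has probability at least $\alpha$.

Suppose that $E$ occurs, and take any $x\in B(x_k;\Delta)$. Replacing $h$ by $-h$ if necessary, assume $h(x)\ge0$. Write $\nabla h(x)=\|\nabla h(x)\|\,u$ with a unit vector $u$, and pick $p\in P$ within distance $\rho$ of $x+2\rho u$. Then $u^\top(p-x)\ge\rho$ and $\|p-x\|\le3\rho$. By Assumption 2, the first-order Taylor remainder is at most $\frac\gamma2\|p-x\|^2$ in absolute value. Hence

$$\begin{aligned}|h(x)|+\rho\,\|\nabla h(x)\|&\le h(x)+\nabla h(x)^\top(p-x)\\&\le h(p)+\tfrac92\gamma\rho^2\;\le\;5\gamma\rho^2.\end{aligned}\tag{9}$$

Thus $|h(x)|\le5\gamma\rho^2$ and $\|\nabla h(x)\|\le5\gamma\rho$, and (7) yields (4). ∎

Since $k$ was arbitrary, sampling in this way at every iteration gives models that are $\kappa$ fully linear with probability $\alpha$.

**Remark 1 (Relation to the original statement).** Theorem 2 of [5] draws the same conclusion from Assumptions 1 and 2, with $\gamma=\gamma_{lh}$, and two further hypotheses:

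$$\|\nabla^2h(x_k)\|\le\kappa_{bhh},\qquad 0<\Delta<\frac{6}{\gamma_{lh}}\big(\kappa_{eg}-2\kappa_{ef}-\kappa_{bhh}\big).$$

(The last constant is printed there as $\kappa_{bhm}$.) Theorem 1 needs neither and therefore contains that result. This remains true if $\gamma_{lh}$ is allowed to depend on the data, since the radius condition then lets us take $\gamma=6\kappa_{eg}/\Delta$.

The statement in [5] leaves the sampling rule open. Its proof refers to the algorithm of [6], whereas we use a replicated net and make no claim about that algorithm. □

**Remark 2 (Sampling inside the trust region).** The net extends slightly beyond the trust region, as [5] permits. To avoid this, take $\rho\le\Delta/2$, replace 5 by 12 in (7), and let $P$ be a $\rho$-net of $B(x_k;\Delta)$. The proof then gives (9) at every $y\in B(x_k;\Delta-2\rho)$. Each $x\in B(x_k;\Delta)$ is within $2\rho$ of such a $y$, so

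$$|h(x)|\le|h(y)|+2\rho\|\nabla h(y)\|+2\gamma\rho^2\le12\gamma\rho^2$$

and $\|\nabla h(x)\|\le\|\nabla h(y)\|+2\gamma\rho\le7\gamma\rho$. □

**Remark 3 (Number of samples).** Condition (7) holds for $\rho=\theta\Delta$, where

$$\theta=\min\Big\{\sqrt{\kappa_{ef}/(5\gamma)},\ \kappa_{eg}/(5\gamma)\Big\}.$$

Taking for $P$ a maximal $\rho$-separated subset of $B(x_k;\Delta+2\rho)$ and comparing volumes gives $M\le(5+2/\theta)^n$. Hence $N=O\big((1+A)\Delta^{-4}\big)$ as $\Delta\to0$, with the other parameters fixed. The implied constant grows exponentially with $n$, so (8) is a sufficient count and not a practical budget. Only the mean, the variance and the independence of the noise were used. □

## IV. CASE STUDY: THE SQUARED EXPONENTIAL KERNEL

This section is not needed for Theorem 1. It addresses a weakness of Assumption 2, which is inherited from [5]. The GP mean depends linearly on unbounded measurements, so in general no single $\gamma$ serves all outcomes. Our proof tolerates this. The bound on $\mathbb P(E)$ does not use Assumption 2, and (9) holds for each outcome in $E$ for which $\nabla h$ is $\gamma$-Lipschitz. It therefore suffices that the assumption hold with high probability.

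We verify this for the kernel

$$c(x,y)=\sigma_f^2\exp\!\big(-\tfrac12(x-y)^\top\Lambda(x-y)\big),\tag{10}$$

with $\sigma_f>0$ and $\Lambda$ positive definite. We use two standard facts about (10): all functions in $\mathcal H$ are infinitely differentiable [14, Cor. 4.36], and the kernel matrix of any finite set of distinct points is invertible [15, Ch. 6].

For $g\in\mathcal H$ and $q=s^\top\Lambda s$, the reproducing property and the Cauchy–Schwarz inequality give

$$|g(x+s)-2g(x)+g(x-s)|^2\le\sigma_f^2\big(6-8e^{-q/2}+2e^{-2q}\big)\|g\|_c^2 .$$

The bracket equals $3q^2+O(q^3)$. Letting $s\to0$ along each direction, we obtain

$$\|\nabla^2g(x)\|\le L\|g\|_c,\qquad L:=\sqrt3\,\sigma_f\|\Lambda\|.\tag{11}$$

**Corollary 1 (Certificate from the RKHS bound alone).** Let Assumption 1 hold for the kernel (10), and let $\mathbb D^0$ be empty. For all $\Delta,\kappa_{ef},\kappa_{eg}>0$ and $\alpha\in(0,1)$, finitely many samples make the GP mean $\kappa$ fully linear on $B(x_k;\Delta)$ with probability at least $\alpha$, where $\nu_1^m=L(\zeta+1)$.

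*Proof.* Set $\gamma=L(2\zeta+1)$. Define $\rho$, $P$ and $E$ as in the proof of Theorem 1, leaving $r$ free. Let $C_P$ be the kernel matrix of $P$, let $e=(e_p)_{p\in P}$ be the vector of noise averages, and put

$$w:=\sum_{p\in P}(C_P^{-1}e)_p\,c(\cdot,p).$$

Then $w(p)=e_p$ for all $p\in P$, and

$$\mathbb E\|w\|_c^2=\mathbb E\,e^\top C_P^{-1}e=\frac{\sigma^2}{r}\operatorname{tr}C_P^{-1}.$$

At each $p$, the function $f+w$ equals the average of the measurements, so it minimizes the sum of squared residuals in (3). Thus $J(m)\le J(f+w)$ forces $\|m\|_c\le\|f+w\|_c\le\zeta+\|w\|_c$.

By Lemma 1 and Markov's inequality, the event $E\cap\{\|w\|_c\le1\}$ has probability at least $\alpha$ once $r$ is large enough. On this event, $\|m\|_c\le\zeta+1$ and $\|h\|_c\le2\zeta+1$. By (11), $\nabla m$ is then $\nu_1^m$-Lipschitz and $\nabla h$ is $\gamma$-Lipschitz. Hence (9) applies and gives (4). ∎

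## V. CONCLUSIONS

This paper has derived the full-linearity certificate of [5] from the least-squares characterization of the GP mean. Comparing the mean with the true objective controls the mismatch on a finite net, and one Taylor estimate extends this control to values and gradients on the whole trust region. The argument applies to every radius, allows arbitrary retained data, and gives an explicit number of samples. For the squared exponential kernel with fresh data, the RKHS bound alone suffices.
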